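# How wide must the buffer be? Cross-validation for strongly mixing functional random fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bandwidth of the kernel estimator of a conditional distribution with a functional spatial covariate can be chosen by a cross-validation that deletes a buffer of sites around each validation site. We ask how wide this buffer must be. The kernel is bounded below on its support, and the candidate balls contain on average at least a fixed power of the sample size. Suppose that the mixing rate is a sufficiently fast power, that the semi-metric is Hilbertian, and that the candidates form a randomly dilated grid of subpolynomial size. Then no buffer is needed: the selected bandwidth attains the smallest integrated squared error on the grid, up to a polynomially small remainder. No entropy, smoothness or joint concentration condition is required. If the assumption on the candidates or on the semi-metric is dropped, no buffer is enough. For every mixing rate we construct fields on which, along a subsequence, the selected estimator is arbitrarily slow, although another candidate can attain a nearly parametric rate. The positive result rests on a uniform law of large numbers for exponentially many functions under polynomial spatial mixing.

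**Keywords:** Cross-validation; Conditional distribution; Functional data; Spatial process; Strong mixing

**MSC 2010 No.:** 62G05, 62G20, 62M40, 60G60

## 1. Introduction

When observations are dependent, the point used to validate an estimator is related to the points used to compute it. The usual remedy is to delete its neighbours as well. For time series this goes back to Hart and Vieu (1990), Chu and Marron (1991), Härdle and Vieu (1992) and Burman et al. (1994). In particular, Hart and Vieu proved asymptotic optimality for density estimation under strong mixing, and showed that under further conditions the neighbours may be kept. For spatial buffers, see Roberts et al. (2017) and Young (2026).

For functional covariates, the theory of bandwidth selection mainly concerns independent samples. Rachdi and Vieu (2007) treat regression, Laksaci et al. (2013) the conditional density, and Chagny and Roche (2014) the conditional distribution. For functional random fields, errors are usually computed for deterministic smoothing parameters, as in Bouka (2026).

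Rabhi and Soltani (2016) study the conditional distribution, its derivatives and the conditional hazard of a strongly mixing functional field. In their Section 4 they propose cross-validation criteria that delete all sites within a distance $\varsigma_{\mathbf n}$ of the validation sites. They leave $\varsigma_{\mathbf n}$ unspecified. One expects that it should be chosen to make the mixing coefficient at that distance small.

The aim of this paper is to show that the outcome depends instead on the semi-metric and on the set of candidates. We consider bandwidths whose balls contain polynomially many observations on average. For Hilbertian semi-metrics and small randomly dilated grids, Theorem 3.1 gives an oracle inequality with leading constant one, with or without a buffer, under the polynomial mixing condition of Rabhi and Soltani. To our knowledge it is the first such guarantee for strongly mixing functional fields. Theorem 3.6 shows that the inequality can fail for every buffer and every mixing rate, along a subsequence of sample sizes. This happens in $L^2[0,1]$ if the criterion is minimized over a continuum, and in $C[0,1]$ even on a dilated grid.

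The difficulty is that the estimator is evaluated at a curve which depends on the sample, and strong mixing provides no coupling in infinite dimension (Dehling (1983)). A related obstruction for $U$-statistics appears in Aaronson et al. (1996). We use a uniform law of large numbers instead. Such laws are known with rates under absolute regularity (Yu (1994)), and without rates under ergodicity (Adams and Nobel (2010)). Under polynomial strong mixing, blocking followed by a union bound handles only polynomially many functions. Lemma 3.2 handles $\exp(n^c)$ functions, for some $c>0$.

## 2. The Model

Let $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\mathbb Z^N$, be a strictly stationary field in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a separable semi-metric space. It is observed on $I=\prod_{k=1}^N\{1,\dots,n_k\}$. We write $n=n_1\cdots n_N$, and limits are taken as $\min_k n_k\to\infty$. The marginal laws are $P_X$ and $P_Y$, and
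$$F(y|x)=\mathbb P(Y\le y\mid X=x),\qquad \phi_x(h)=\mathbb P(d(x,X)<h).$$

We use the mixing condition of Tran (1990). There is a function $\varphi\downarrow0$ such that, for disjoint finite sets of sites $E,E'$ and events $A,A'$ determined by the field on $E$ and $E'$ respectively,
$$|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|\le C\min(|E|,|E'|)\,\varphi(\operatorname{dist}(E,E')),\tag{1}$$
and
$$\sum_{i\ge1}i^\delta\varphi(i)<\infty.\tag{2}$$
Thus $\varphi(t)\le Ct^{-\delta-1}$ for $t\ge1$. Two variables bounded by one and determined by $E$ and $E'$ have covariance at most four times the right side of (1). If $\delta>N$, it follows that
$$\operatorname{Var}\Big(n^{-1}\sum_{\mathbf i\in I}f(Z_{\mathbf i})\Big)\le C\|f\|_\infty^2/n.\tag{3}$$

For $J\subset I$, a kernel $K$ and a distribution function $H$, put
$$\widehat G_h^J(y|x)=\frac{\sum_{\mathbf i\in J}K(d(x,X_{\mathbf i})/h)\mathbb 1_{Y_{\mathbf i}\le y}}{\sum_{\mathbf i\in J}K(d(x,X_{\mathbf i})/h)},\qquad \widehat F^J_h(y|x)=\int\widehat G^J_h(y-bt|x)\,dH(t),$$
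with $0/0=0$. The response bandwidth $b=b_{\mathbf n}$ is deterministic, and $\widehat F_h=\widehat F_h^I$ is the usual double kernel estimator. Replacing both sums by expectations defines $G_h$ and $F_h$.

A *buffer* is any deterministic sequence with $1\le\varsigma_{\mathbf n}\le\min_k n_k/8$. Let $J(\mathbf k,\mathbf l)$ be the set of sites of $I$ at distance at least $\varsigma_{\mathbf n}$ from both $\mathbf k$ and $\mathbf l$. Eventually $|J(\mathbf k,\mathbf l)|\ge n/3$. The choice $\varsigma_{\mathbf n}=1$ deletes only $\mathbf k$ and $\mathbf l$. For a measurable weight $W:\mathcal F\to[0,1]$, the criterion of Rabhi and Soltani is, up to normalization,
$$CV(h)=\frac1{n^2}\sum_{\mathbf k,\mathbf l\in I}\Big[\mathbb 1_{Y_{\mathbf k}\le Y_{\mathbf l}}-\widehat F_h^{J(\mathbf k,\mathbf l)}(Y_{\mathbf l}|X_{\mathbf k})\Big]^2W(X_{\mathbf k}).$$
With $\|f\|^2=\iint f(y|x)^2W(x)\,P_Y(dy)P_X(dx)$, define
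$$ISE(h)=\|\widehat F_h-F\|^2,\qquad B(h)=\|F_h-F\|^2,\qquad \sigma^2=\big\|\sqrt{F(1-F)}\big\|^2.$$

Fix $\eta\in(0,1)$. A bandwidth $h$ is *admissible* if $n\phi_x(h)\ge n^\eta$ whenever $W(x)>0$. Given a nonempty set $\mathcal H$ of admissible bandwidths, $\widehat h$ denotes any measurable choice in $\mathcal H$ with $CV(\widehat h)\le\inf_{\mathcal H}CV+1/n$.

## 3. Main Results

The letters $c$ and $C$ denote positive constants that may change from line to line. We use the following hypotheses.

**(H1)** Conditions (1) and (2) hold, and $\gamma:=\eta-3N/\delta>0$.

**(H2)** On $[0,1)$, $K$ is nonincreasing and Lipschitz, with $0<c_K\le K\le1$. It vanishes on $[1,\infty)$. Moreover $\int|t|\,dH(t)<\infty$, and $P_Y$ has no atoms.

**(H3)** $\mathcal H=\{e^Uh_1,\dots,e^Uh_Q\}$, where the $h_q$ are deterministic admissible bandwidths and $Q=n^{o(1)}$. The variable $U$ is independent of the field and uniform on $[0,u]$, for a fixed $u\in(0,1/10]$.

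**(H4)** One of the following holds.

- (a) $d(x,x')=\|\Phi(x)-\Phi(x')\|$ for a map $\Phi$ into a separable Hilbert space. In this case put $\nu=2$.
- (b) For some $\nu\ge2$ and all $r\in(0,1]$, the support of $P_X$ is covered by $\exp(Cr^{-\nu})$ balls of radius $r$. Also $\min_qh_q\ge n^{-o(1)}$.

The bandwidth condition (H7) of Rabhi and Soltani requires $\eta>5N/\delta$, so (H1) is weaker. Case (H4)(a) contains the $L^2$ distance, the $L^2$ distances between derivatives, and the distances between projections on a fixed basis. Case (H4)(b) contains bounded sets of Hölder curves with the uniform norm.

A *standard grid* is a set as in (H3) in which the $h_q$ are the admissible numbers among $\lambda^{-q}$, $0\le q\le\log n$, for a fixed $\lambda\in(1,4/3]$.

**Theorem 3.1.**

Under (H1)–(H4), for every buffer, including $\varsigma_{\mathbf n}=1$,
$$\max_{h\in\mathcal H}\Big(|CV(h)-\sigma^2-B(h)|+|ISE(h)-B(h)|\Big)=o_P\big(n^{-\gamma/(6\nu)}\big).\tag{4}$$
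Consequently,
$$ISE(\widehat h)\le\min_{h\in\mathcal H}ISE(h)+o_P\big(n^{-\gamma/(6\nu)}\big).\tag{5}$$

**Proof:**

We use two intermediate results, proved in Section 5.

**Lemma 3.2.**

Assume (H1). Let $\mathcal C$ be a nonrandom collection of arrays $f=(f_{\mathbf i})_{\mathbf i\in I}$ of measurable functions with values in $[0,1]$, such that $\log|\mathcal C|\le\frac12n^{\gamma/4}$. Put $S(f)=\sum_{\mathbf i\in I}f_{\mathbf i}(Z_{\mathbf i})$. With probability tending to one, uniformly over such collections,
$$|S(f)-\mathbb ES(f)|\le4n^{-\gamma/10}\big(\mathbb ES(f)+n^\eta\big)\qquad\text{for all }f\in\mathcal C.$$

**Lemma 3.3.**

Assume (H1)–(H4). Let $\Delta(x)$ be the supremum of $|\widehat G_h^J(y|x)-G_h(y|x)|$ over $y\in\mathbb R$, $h\in\mathcal H$, and the sets $J=I$ and $J=J(\mathbf k,\mathbf l)$. With $e_n=n^{-\gamma/(5\nu)}Q\log n$,
$$\frac1n\sum_{\mathbf k\in I}W(X_{\mathbf k})\Delta(X_{\mathbf k})+\int W\Delta\,dP_X=O_P(e_n).$$

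Smoothing by $H$ does not increase the supremum norm, and all the functions involved take values in $[0,1]$. Lemma 3.3 therefore gives $ISE(h)=B(h)+O_P(e_n)$, uniformly on $\mathcal H$. It also allows us to replace $\widehat F_h^{J(\mathbf k,\mathbf l)}$ by $F_h$ in $CV(h)$, at the same cost.

Apply Lemma 3.2 to half-lines ending at the quantiles of $P_Y$ of orders $j/n$. It shows that the empirical distribution function of the responses is uniformly within $O_P(n^{-\gamma/10})$ of the true one. The function $y\mapsto[\mathbb 1_{Y_{\mathbf k}\le y}-F_h(y|X_{\mathbf k})]^2$ has total variation at most three. Hence, uniformly on $\mathcal H$,
$$CV(h)=\frac1n\sum_{\mathbf k\in I}W(X_{\mathbf k})\int[\mathbb 1_{Y_{\mathbf k}\le y}-F_h(y|X_{\mathbf k})]^2P_Y(dy)+O_P(e_n).$$
Given $U$, each summand is a bounded function of $Z_{\mathbf k}$ with mean $\sigma^2+B(h)$. By (3), the largest deviation of the average from this mean is $O_P(Qn^{-1/2})$. This proves (4), and (5) follows. □

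**Corollary 3.4.**

Under (H1)–(H4), if $\min_{\mathcal H}B\ge n^{-o(1)}$, then for every buffer
$$ISE(\widehat h)\big/\min_{\mathcal H}ISE\longrightarrow1\quad\text{in probability}.$$

This is immediate from (4). Its condition holds if $B(h)\ge c\min(h,1)^C$ and, at some $x$ with $W(x)>0$, $\phi_x(r)$ vanishes faster than every power of $r$. Indeed, admissibility then forces $h\ge n^{-o(1)}$. Gaussian covariates of infinite rank have such small ball probabilities, and logarithmic rates are typical for them (Mas (2012), Chagny and Roche (2014)).

**Remark 3.5.**

The exponent in (5) is not optimized. We do not claim that the ratio tends to one when the best error is itself polynomially small. Nor do we treat inadmissible bandwidths, or a semi-metric estimated from the sample. Lemma 3.2 uses (1) for interlaced sets $E,E'$, so for $N=1$ it assumes more than mixing between past and future.

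### A. Fields for which no buffer is enough

**Theorem 3.6.**

Let $\varphi$ be any positive function decreasing to zero, let $a>1$, and let $\zeta_n\to0$ be any positive sequence. In each of the spaces $\mathcal F=L^2[0,1]$ and $\mathcal F=C[0,1]$ there is a stationary field, together with integers $L_m\to\infty$, with the following properties.

(i) Condition (1) holds with $C\min(|E|,|E'|)$ replaced by 1. The responses are independent and uniform on $[0,1]$. On this interval $F(y|x)=y+g(x)\sin(\pi y)/\pi$, where $|g|\le1/2$ and $g$ is Lipschitz on the support of $P_X$. For every Borel set $A$ and all $\mathbf i\ne\mathbf k$,
$$\mathbb P(X_{\mathbf i}\in A,\ X_{\mathbf k}\in A)\le P_X(A)^{1+1/a}.$$

Now assume (H2), $W=1$ and $b\to0$. Take any $\eta\in(0,1)$ and any buffer, and let $I=\{1,\dots,L_m\}^N$ with $m\to\infty$.

(ii) Every standard grid contains a bandwidth with $ISE(h)=O_P(b^2+n^{-1}\log n)$.

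(iii) Nevertheless, $\mathbb P(ISE(\widehat h)\ge\zeta_n)\to1$ in each of two cases:

- $\mathcal F=L^2[0,1]$, and $\mathcal H$ consists of all admissible bandwidths;
- $\mathcal F=C[0,1]$, and $\mathcal H$ is a standard grid.

**Proof:**

We give each curve a long string of signs that is independent of its response. The inner product of two such strings will reveal whether the two responses lie on the same side of $1/2$.

*Parameters.* We may assume $\varphi(t)\le e^{-t}$. Put $\rho=\min\{1/2,(a-1)/(a+1)\}$, $r_1=1/4$ and $p_1=1$. Given $r_m$ and $p_m$, make the following choices in order.

1. Take $L_m$ so large that $n=L_m^N$ satisfies
$$\log n\ge m^2p_m^{-2}+1/r_m,\qquad\zeta_n\le r_m^2/m.\tag{6}$$

2. Take $\rho_m\in(0,\rho]$ with $2\rho_mL_m^N\le\varphi(\sqrt NL_m)$. Let $V^{m,1},V^{m,2},\dots$ be centred stationary Gaussian fields, independent over both indices, with covariance
$$(1-\rho_m)\mathbb 1_{\mathbf i=0}+\rho_mT_m(\mathbf i),\qquad T_m(\mathbf i)=\prod_{k=1}^N(1-|i_k|/L_m)_+.$$

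3. Take an odd $D_m$ with $2^{-D_m}\le n^{-2}$, so large that the event
$$\Omega_m=\Big\{0<\sum_{j\le D_m}\operatorname{sign}\big(V_{\mathbf i}^{m,j}V_{\mathbf k}^{m,j}\big)<D_m\ \text{ for all }\mathbf i\ne\mathbf k\text{ in }\{1,\dots,L_m\}^N\Big\}$$
has probability at least $1-1/m$. The law of large numbers allows this, because the finitely many correlations involved lie in $(0,1)$.

4. Put $r_{m+1}=1/n$ and $p_{m+1}=2^{-D_m-1}p_m$. By (6), $r_{m+1}\le r_m/2$.

*The field.* Independently of the Gaussian fields, take i.i.d. marks $(\omega_{\mathbf i},Y_{\mathbf i})$. Here $\omega=(\omega^m)_{m\ge1}$ is a sequence of independent fair signs. Given $\omega$, the response has density $1+g\cos(\pi y)$ on $[0,1]$, where $g=\sum_mr_m\omega^m$. Put
$$s_{\mathbf i}=\operatorname{sign}(\tfrac12-Y_{\mathbf i}),\qquad\xi_{\mathbf i}^m=\big(s_{\mathbf i}\operatorname{sign}V_{\mathbf i}^{m,j}\big)_{j\le D_m},\qquad X_{\mathbf i}=(\omega_{\mathbf i}^m,\xi_{\mathbf i}^m)_{m\ge1}.$$

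*The distance.* Suppose that $x$ and $x'$ first differ at level $m$, where their coordinates are $(\omega,\xi)$ and $(\omega',\xi')$. For parameters $\tau_m\in(0,1/2]$, set
$$d(x,x')=\begin{cases}r_m&\text{if }\omega=\omega'\quad\text{(type 0)},\\ \frac32r_m&\text{if }\omega\ne\omega',\ \langle\xi,\xi'\rangle>0\quad\text{(type 1)},\\ (\frac32+\tau_m)r_m&\text{if }\omega\ne\omega',\ \langle\xi,\xi'\rangle<0\quad\text{(type 2)}.\end{cases}$$
Define the intervals $\mathcal G_m=(r_m,\frac32r_m]$ and $\mathcal B_m=(\frac32r_m,(\frac32+\tau_m)r_m]$. The theorem follows from three lemmas, in which $I=\{1,\dots,L_m\}^N$ and $m\to\infty$.

**Lemma 3.7.**

The field satisfies (i). With $\tau_m=1/2$ for all $m$, the space embeds isometrically in $C[0,1]$. With sufficiently small $\tau_m$, it embeds isometrically in $L^2[0,1]$. For large $m$, the set of admissible bandwidths is $(r_m,\infty)$.

**Lemma 3.8.**

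We have $\sup_{\mathcal G_m}ISE=O_P(b^2+n^{-1}\log n)$. With probability tending to one, $ISE(h)\ge cr_m^2$ for all $h>\frac32r_m$.

**Lemma 3.9.**

For every buffer,
$$\sup_{\mathcal G_m}|CV-\sigma^2|=o_P(1),\qquad \sup_{\mathcal B_m}CV\le\sigma^2-c+o_P(1).$$

Since $r_m\ge1/\log n$ and $\lambda e^U<3/2$, the smallest element of a standard grid eventually lies in $\mathcal G_m$. This gives (ii).

In both cases of (iii), $\mathcal H$ meets $\mathcal B_m$. For the grid, this holds because the endpoints of $\mathcal B_m$ then have ratio $4/3$. By Lemma 3.9, $\widehat h\notin\mathcal G_m$ with probability tending to one. On that event $\widehat h>\frac32r_m$, so Lemma 3.8 and (6) give (iii). □

**Remark 3.10.**

1. ***On exact minimization.*** Theorem 3.1 applies to the field constructed in $L^2[0,1]$. Along the same cubes, a standard grid gives $ISE(\widehat h)=O_P(b^2)+o_P(n^{-\gamma/12})$. Minimizing over all admissible bandwidths can therefore be much worse than minimizing over a coarse grid.

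2. ***On the type of mixing.*** These fields are not absolutely regular. For opposite corners $\mathbf i,\mathbf k$ of the $m$-th cube, the event $\operatorname{sign}\langle\xi^m_{\mathbf i},\xi^m_{\mathbf k}\rangle=s_{\mathbf i}s_{\mathbf k}$ has probability tending to one. Under independence its probability is $1/2$.

## 4. Applications

### A. The conditional density and its derivatives

Estimating the conditional hazard and its derivatives also requires bandwidths for $\widehat f_h^{(j)}=\partial_y^{j+1}\widehat F_h$. Let $W_2\ge0$ be smooth with compact support, and write $\widehat f^{(j)}_{h,\mathbf k}=\partial_y^{j+1}\widehat F_h^{J(\mathbf k,\mathbf k)}(\cdot|X_{\mathbf k})$. Put
$$CV_j(h)=\frac1n\sum_{\mathbf k\in I}W(X_{\mathbf k})\Big[\int\big(\widehat f^{(j)}_{h,\mathbf k}\big)^2W_2\,dy-2(-1)^j\big(\widehat f^{(j)}_{h,\mathbf k}W_2\big)^{(j)}(Y_{\mathbf k})\Big],$$
$$ISE_j(h)=\iint\big(\widehat f_h^{(j)}-f^{(j)}\big)^2(y|x)\,W_2(y)W(x)\,dy\,P_X(dx).$$
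For $j=1$, the cross term differs from that in formula (14) of Rabhi and Soltani. The change is needed for the criterion to target $f'$.

**Corollary 4.1.**

Assume (H1)–(H4). Let $H'$ be smooth with compact support, and let $n^{-o(1)}\le b\le1$. Suppose that the conditional density $f(\cdot|x)$ is of class $C^j$, with $f^{(j)}$ bounded on the support of $W_2$, uniformly in $x$. Then (5) holds for every buffer, with $CV_j$ and $ISE_j$ in place of $CV$ and $ISE$.

**Proof:**

For $k\le2j+1$, the $k$-th derivatives of $\widehat F_h^J$ and $F_h$ are bounded by $Cb^{-k}$, and they differ by at most $Cb^{-k}\Delta(x)$. By Lemma 3.3, we may replace the estimators in $CV_j$ and $ISE_j$ by $f_h^{(j)}=\partial_y^{j+1}F_h$, at a cost $O_P(n^{o(1)}e_n)$. By (3), we may then replace the average in $CV_j$ by its expectation given $U$. After $j$ integrations by parts, this expectation is
$$\iint\big[(f_h^{(j)}-f^{(j)})^2-(f^{(j)})^2\big]W_2W\,dy\,dP_X.$$
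The second term does not depend on $h$. □

### B. Windows of a continuously indexed field

Let $(\Xi_t)_{t\in\mathbb R^N}$ be stationary, with continuous paths and an atomless marginal law. For a bounded Borel window $\mathcal V$, put $X_{\mathbf i}=(\Xi_{\mathbf i+t})_{t\in\mathcal V}\in L^2(\mathcal V)$ and $Y_{\mathbf i}=\Xi_{\mathbf i}$.

Suppose that the restrictions of $\Xi$ to the unit lattice cubes satisfy (H1). Each $Z_{\mathbf i}$ depends on a bounded number of nearby cubes, so $(Z_{\mathbf i})$ satisfies (H1) too. Under (H2) and (H3), Theorem 3.1 then applies with $\varsigma_{\mathbf n}=1$. At the precision of (5), even the windows that overlap the validation window may be kept.

## 5. Proofs of Technical Lemmas

**Proof of Lemma 3.2:**

We split the sample at random, as in Vapnik and Chervonenkis (1971), and let each half select a nearly worst array. The exponential shifts of Miller et al. (2013) make the two selections agree. Mixing then forces their common value to be almost nonrandom. For a related use of stable selection with independent data, see Steinke and Ullman (2017).

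Put
$$R=\lceil n^{1/\delta}\rceil,\quad M=n^\eta/R^N,\quad\Lambda=n^{\gamma/4},\quad t=n^{-\gamma/10},\quad\kappa=\sqrt{8\Lambda/M},\quad\theta=t/\Lambda.$$
Then
$$R^N\kappa/\theta\le Cn^{-\gamma/2}\Lambda^{3/2}/t=Cn^{-\gamma/40}.\tag{7}$$
For large $n$ we have $\kappa\le t<1/4$.

Fix a residue class $A$ of $I$ modulo $R\mathbb Z^N$. Write $S_A(f)$ for the sum over $A$, and $\mu_f$ for its mean. By (1),
$$\operatorname{Var}S_A(f)\le\mu_f+Cn\sum_{\mathbf i\ne0}\varphi(R\|\mathbf i\|)\le\mu_f+C.\tag{8}$$

*Step 1: the two halves have similar deviations.* Split $A$ into $E$ and $E'$ by independent fair coins. Define
$$w_f=\min\Big\{1,\frac{|S_A(f)-\mu_f|}{\mu_f+M}\Big\}.$$
Define $u_f$ and $v_f$ in the same way, with $2S_E(f)$ and $2S_{E'}(f)$ in place of $S_A(f)$.

Apply Hoeffding's inequality to the coins, given the field, and use $f_{\mathbf i}^2\le f_{\mathbf i}$. Outside an event of probability $2e^{-\Lambda/2}$,
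$$|2S_E(f)-S_A(f)|=|2S_{E'}(f)-S_A(f)|\le\sqrt{2\Lambda S_A(f)}\qquad\text{for all }f.$$
This implies
$$|u_f-w_f|\le\kappa,\qquad|v_f-w_f|\le\kappa\qquad\text{for all }f.\tag{9}$$
The implication is immediate if $S_A(f)\le4(\mu_f+M)$. Otherwise $S_A(f)\ge8\Lambda$, so both doubled sums are at least $S_A(f)/2$, and $u_f=v_f=w_f=1$.

*Step 2: the two halves select the same array.* Let $(e_f)$ be independent standard exponential variables, independent of everything else. Let $\widehat f$ maximize $u_f+\theta e_f$, and let $\widetilde f$ maximize $v_f+\theta e_f$. Ties are broken in a fixed order.

For all real $z$ and all $s\ge0$, we have $\mathbb P(e_f>z+s)\ge e^{-s}\mathbb P(e_f>z)$. Apply this given the field and the other exponentials, and sum over $f$. We find that the largest of the numbers $w_f+\theta e_f$ leads all the others by more than $2\kappa$ with probability at least $e^{-2\kappa/\theta}$. Together with (9), this gives
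$$\mathbb P(\widehat f\ne\widetilde f)\le2\kappa/\theta+2e^{-\Lambda/2}.\tag{10}$$

*Step 3: the selection hardly depends on the field.* Let $\mathbb P'$ denote probability given the coins and the exponentials. Under $\mathbb P'$, the selections are determined by the field on $E$ and on $E'$ respectively, and $\operatorname{dist}(E,E')\ge R$. Hence, for every map $\chi:\mathcal C\to\{-1,1\}$, the covariance of $\chi(\widehat f)$ and $\chi(\widetilde f)$ is at most $C|A|\varphi(R)$. Averaging over all such maps gives
$$\mathbb P'(\widehat f=\widetilde f)\le\sum_f\mathbb P'(\widehat f=f)\,\mathbb P'(\widetilde f=f)+C|A|\varphi(R)\le\max_f\mathbb P'(\widehat f=f)+C|A|\varphi(R).$$
Let $f^*$ be the first array attaining this maximum. It is a function of the coins and the exponentials, so it is independent of the field. Taking expectations,
$$\mathbb P(\widehat f\ne f^*)\le\mathbb P(\widehat f\ne\widetilde f)+C|A|\varphi(R).\tag{11}$$

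*Step 4: conclusion.* By independence, (8) and Chebyshev's inequality,
$$\mathbb P(w_{f^*}>t)\le C/(t^2M)\le C\kappa/\theta.$$
Also $\mathbb P(\max_fe_f>\Lambda)\le e^{-\Lambda/2}$. Suppose that neither event occurs, that (9) holds, and that $\widehat f=f^*$. Then, for every $f$,
$$w_f\le u_f+\kappa\le u_{f^*}+\theta\Lambda+\kappa\le2t+2\kappa\le4t<1.$$
Thus $|S_A(f)-\mu_f|\le4t(\mu_f+M)$. Summing over the at most $R^N$ residue classes gives the stated inequality. By (10) and (11), the total probability of failure is at most
$$CR^N\big(\kappa/\theta+e^{-\Lambda/2}\big)+Cn\varphi(R).$$
This tends to zero, by (7) and because $n\varphi(R)\le C/R$. □

**Proof of Lemma 3.3:**

Put $\epsilon=n^{-\gamma/(5\nu)}$ and $p=n^{\eta-1}$. Then $n^{-\gamma/10}\le\epsilon$ and $1/n\le\epsilon p$.

*Step 1: finitely many centres.* For each $h\in\mathcal H$ we construct a family $\mathcal D_h$ of nonnegative measurable functions on $\mathcal F$. These families are independent of the field, and $\log|\mathcal D_h|\le n^{\gamma/5+o(1)}$.

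Consider $x$ in the support of $P_X$ with $W(x)>0$. Call it *regular* if, for each $h\in\mathcal H$, some $\widetilde d\in\mathcal D_h$ satisfies
$$|\widetilde d(x')-d(x,x')|\le\epsilon\,(d(x,x')+h)\tag{12}$$
at all sample points $x'=X_{\mathbf i}$, and at all $x'$ outside a set of $P_X$-measure at most $1/n$. We shall ensure that, given the field and $U$, each such $x$ is regular with probability at least $1-4n^{-2}$.

Under (H4)(b), take the functions $d(z,\cdot)$ with $z$ in an $\epsilon h$-net of the support. Every $x$ is then regular.

Under (H4)(a), we use a random projection (Johnson and Lindenstrauss (1984)), as Arriaga and Vempala (2006) do for classification with a margin. Let $D=\lceil24\epsilon^{-2}\log n\rceil$. Let $\Phi_k(x)$ be the coordinates of $\Phi(x)$ in an orthonormal basis, and let $g_{jk}$ be new independent standard normal variables. Put
$$\Pi x=D^{-1/2}\Big(\sum_kg_{jk}\Phi_k(x)\Big)_{j\le D},$$
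with the value zero where a series diverges. For fixed $x,x'$, the bound $\mathbb P(|\chi_D^2/D-1|>\epsilon)\le2e^{-D\epsilon^2/8}$ shows that
$$\big||\Pi x-\Pi x'|-d(x,x')\big|\le\epsilon\,d(x,x')\tag{13}$$
fails with probability at most $2n^{-3}$. Fix $x$ and the sample, and apply a union bound and Markov's inequality. With probability at least $1-4n^{-2}$, (13) holds at all sample points and outside a set of $P_X$-measure at most $1/n$.

Let $\mathcal D_h$ consist of the functions $\widetilde d(x')=|z-\Pi x'|$ with $z\in\epsilon hD^{-1/2}\mathbb Z^D$ and $P_X(\widetilde d\le2h)\ge1/n$. A point of $\mathbb R^D$ is within $2h$ of at most $(5\sqrt D/\epsilon)^D$ lattice points. Hence $|\mathcal D_h|\le n(5\sqrt D/\epsilon)^D$, as required.

The lattice point nearest to $\Pi x$ is within $\epsilon h$ of it, so its function satisfies (12) wherever (13) holds. On the event above, this function belongs to $\mathcal D_h$, since $P_X(\widetilde d\le2h)\ge p-1/n\ge1/n$.

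*Step 2: bracketing.* Extend $K$ by $K(0)$ to negative arguments. Let $y_j$ be a quantile of $P_Y$ of order $j/n$, with $y_0=-\infty$ and $y_n=\infty$. Given $U$ and the families $\mathcal D_h$, apply Lemma 3.2 to the arrays
$$f_{\mathbf i}(x',y')=\mathbb 1_{\mathbf i\in J}\,K\big(\widetilde d(x')/h\pm3\epsilon\big)\,\mathbb 1_{y'\le y_j}.$$
The logarithm of their number is at most $n^{\gamma/5+o(1)}$. We work on the event given by that lemma.

Let $x$ be regular, and put $s=d(x,x')/h$ and $s'=\widetilde d(x')/h$. Wherever (12) holds,
$$K(s+6\epsilon)\le K(s'+3\epsilon)\le K(s)\le K(s'-3\epsilon)\le K(s-6\epsilon).$$
Indeed, $|s-s'|\le3\epsilon$ if $s\le2$, and all five terms vanish if $s>2$ and $n$ is large. By (H2), the $P_X$-integrals of the two outer terms differ by at most $C\epsilon\phi_x(h)+\Sigma_x(h)$, where
$$\Sigma_x(h)=\phi_x((1+6\epsilon)h)-\phi_x((1-6\epsilon)h).$$
Bracketing $y$ between consecutive $y_j$ costs at most $1/n$ in expectation, and so does the exceptional set in (12). Since $|J|\ge n/3$ and $\phi_x(h)\ge p$, we obtain for all $y\le\infty$
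$$\Big|\frac1{|J|}\sum_{\mathbf i\in J}K\Big(\frac{d(x,X_{\mathbf i})}h\Big)\mathbb 1_{Y_{\mathbf i}\le y}-\mathbb E\Big[K\Big(\frac{d(x,X)}h\Big)\mathbb 1_{Y\le y}\Big]\Big|\le C\big(\epsilon\phi_x(h)+\Sigma_x(h)\big).$$

For numbers $0\le\widehat A\le\widehat A'$ and $0\le A\le A'$ with $A'>0$, and with $0/0=0$,
$$|\widehat A/\widehat A'-A/A'|\le\big(|\widehat A-A|+|\widehat A'-A'|\big)/A'.\tag{14}$$
The expected denominator is at least $c_K\phi_x(h)$. Therefore, for regular $x$,
$$\Delta(x)\le C\epsilon+C\sum_{h\in\mathcal H}\min\{1,\Sigma_x(h)/\phi_x(h)\}.\tag{15}$$

*Step 3: a random radius has a thin shell.* The function $\psi(v)=\log(\phi_x(e^v)+p)$ is nondecreasing, and its total increase is at most $\log(2/p)$. Put $\Theta(v)=\psi(v+7\epsilon)-\psi(v-7\epsilon)$. Then $\int_{\mathbb R}\Theta\le14\epsilon\log(2/p)$.

If $\phi_x(h)\ge p$ and $n$ is large, then $\Sigma_x(h)\le2(e^{\Theta(\log h)}-1)\phi_x(h)$. The corresponding term in the sum in (15) is thus at most $4\Theta(\log h)$. For $h=e^Uh_q$, its expectation over $U$ is at most $C\epsilon\log n$, for every $x$.

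Since $U$ is independent of the field, this bound also applies at $x=X_{\mathbf k}$. The points that are not regular contribute $O(n^{-2})$ in expectation, because $\Delta\le1$. Markov's inequality completes the proof. □

**Proof of Lemma 3.7:**

*Embeddings.* Distances at level $m$ lie in $[r_m,2r_m]$, and $r_{m-1}\ge2r_m$. Let $x,x'$ first differ at level $m$. If a third point agrees with one of them through level $m$, its distance to the other is $d(x,x')$. Otherwise both its distances are at least $r_m$. So $d$ is a metric, and the space is compact. By the Banach–Mazur theorem, every separable metric space embeds isometrically in $C[0,1]$.

For level $m$ coordinates $z=(\omega,\xi)$ and $z'=(\omega',\xi')$, put
$$\Gamma_m(z,z')=\tfrac58r_m^2\mathbb 1_{\omega=\omega'}+\big(\tfrac12r_m^2-\tfrac98r_{m+1}^2\big)\mathbb 1_{z=z'}-\tfrac12r_m^2(3\tau_m+\tau_m^2)\mathbb 1_{\text{type 2}}.$$
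The second coefficient is positive, so this finite matrix is positive definite when $\tau_m$ is small. Then
$$\Gamma(x,x')=\sum_m\mathbb 1_{\{x,x'\text{ agree before level }m\}}\Gamma_m(x^m,x'^m)$$
is positive semidefinite, with constant diagonal. If $x,x'$ first differ at level $m$, then
$$\Gamma(x,x)-\Gamma(x,x')=\tfrac98r_m^2-\Gamma_m(x^m,x'^m)=\tfrac12d(x,x')^2.$$
The feature map of $\Gamma$ is therefore an isometry into a separable Hilbert space, and hence into $L^2[0,1]$.

*Marginal law.* Given the mark at a site, all coordinates of its strings $\xi^m$ are independent fair signs. Thus $X$ is uniform on the product of sign sets, and $F$ has the stated form. If $x,x'$ first differ at level $m$, then $|g(x)-g(x')|\le4r_m\le4d(x,x')$.

For $h\le r_m$ we have $\phi_x(h)\le2^{-D_m}\le n^{-2}$. For $h>r_m$ we have $\phi_x(h)\ge p_m/2$. By (6), the admissible set is eventually $(r_m,\infty)$.

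*Mixing.* We use two facts about maximal correlation. For jointly Gaussian families it equals the largest correlation between linear combinations (Kolmogorov and Rozanov (1960)). For countably many independent pairs of $\sigma$-fields, the maximal correlation between the two joins is the supremum of the individual ones (the Csáki–Fischer theorem; see Bradley (2005)).

Convolution by $T_m$ is a nonnegative operator of norm at most $L_m^N$. For disjoint $E,E'$, the maximal correlation of a field $V^{m,j}$ is therefore at most
$$\rho_mL_m^N/(1-\rho_m)\le\varphi(\sqrt NL_m).$$
It is zero if $\operatorname{dist}(E,E')\ge\sqrt NL_m$. The marks are independent across sites, and $Z_{\mathbf i}$ is a function of the mark and the Gaussian variables at $\mathbf i$. So the maximal correlation of the field is at most $\varphi(\operatorname{dist}(E,E'))$, which gives the stated form of (1).

*Joint concentration.* Nelson's (1973) inequality states that
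$$\mathbb Ef(V)f'(V')\le\|f\|_{1+\rho}\|f'\|_{1+\rho}$$
for standard Gaussian sequences $V,V'$ formed of independent pairs with correlations in $[0,\rho]$. Apply it given the marks, and then use their independence and Jensen's inequality. This gives
$$\mathbb P(X_{\mathbf i}\in A,\ X_{\mathbf k}\in A)\le P_X(A)^{2/(1+\rho)}\le P_X(A)^{1+1/a}.\qquad\square$$

**Proof of Lemma 3.8:**

Fix $x$. Classify the points by the level, at most $m$, and the type of their first difference from $x$. This gives $3m$ sets, on each of which $d(x,\cdot)$ is constant. The remaining set has probability at most $n^{-2}$.

For $h>r_m$, the expected denominator is at least $c_Kp_m/2$. Apply (3) on each of the $3m$ sets, and use (14) and (6). We obtain
$$\mathbb E\sup_{h>r_m}\|\widehat F_h-F_h\|^2\le Cm^2p_m^{-2}/n\le Cn^{-1}\log n.\tag{16}$$

For $h\in\mathcal G_m$, all points of the ball share $\omega^1,\dots,\omega^m$ with $x$. Hence $|F_h-F|\le C(r_{m+1}+b)$. Since $r_{m+1}=1/n$, the first assertion follows.

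Now let $h>\frac32r_m$. The metric and $P_X$ are invariant under coordinatewise multiplication by signs. Therefore, for $y\in[0,1]$,
$$G_h(y|x)=y+\Psi(y)\sum_kr_k\lambda_k\omega^k(x),\qquad\Psi(y)=\pi^{-1}\sin(\pi y)\mathbb 1_{[0,1]}(y),$$
where the coefficients $\lambda_k=\lambda_k(h)$ do not depend on $x$.

Among the points that agree with $x$ before level $m$, let $w_+$ and $w_-$ be the integrals of the kernel over those with the same and the opposite $\omega^m$. Then $w_+\ge w_-\ge c_Kp_m/4$ and $w_++w_-\le p_m$. For all other points, $\omega^m$ is independent of the distance to $x$. Hence
$$0\le\lambda_m\le\frac{w_+-w_-}{w_++w_-}\le1-\frac{c_K}2.$$

The coefficient of $\omega^m$ in $F_h-F$ is
$$r_m\Big(\lambda_m\int\Psi(\cdot-bt)\,dH(t)-\Psi\Big).$$
Smoothing is a contraction of $L^2(\mathbb R)$, so this function has norm at least $\frac12c_Kr_m\|\Psi\|_2$ in $L^2[0,1]$. By orthogonality of the signs, $B(h)\ge cr_m^2$. Since $r_m\ge1/\log n$, (16) gives the second assertion. □

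**Proof of Lemma 3.9:**

On $\Omega_m$, the strings $\xi^m_{\mathbf i}$, $\mathbf i\in I$, are distinct, and $\langle\xi^m_{\mathbf i},\xi^m_{\mathbf k}\rangle$ has the sign of $s_{\mathbf i}s_{\mathbf k}$.

Let $h\in\mathcal G_m\cup\mathcal B_m$. In the estimator at $X_{\mathbf k}$, a site $\mathbf i\ne\mathbf k$ has weight zero unless $X_{\mathbf i}$ and $X_{\mathbf k}$ agree before level $m$. If they do, its weight is

- $K_0=K(r_m/h)$ when $\omega^m_{\mathbf i}=\omega^m_{\mathbf k}$;
- $K_1=K(3r_m/(2h))$ when $\omega^m_{\mathbf i}\ne\omega^m_{\mathbf k}$ and $s_{\mathbf i}=s_{\mathbf k}$;
- zero otherwise.

The ratio $K_1/K_0$ is zero on $\mathcal G_m$ and lies in $[c_K,1]$ on $\mathcal B_m$.

Partition the values of $Z$ according to the first $m-1$ levels, $\omega^m$ and $s$. There are $4/p_m$ cells. Apply Lemma 3.2, which holds here with any large $\delta$, to the arrays
$$\mathbb 1_{\mathbf i\in J(\mathbf k,\mathbf l)}\,\mathbb 1_{Z_{\mathbf i}\in\text{cell}}\,\mathbb 1_{Y_{\mathbf i}\le j/n}.$$
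By (6), the empirical subdistribution functions of the response in all cells, over all sets $J(\mathbf k,\mathbf l)$, are uniformly within $o_P(p_m)$ of their means.

Write $F_{\mathbf k}=F(\cdot|X_{\mathbf k})$. Let $q_{\mathbf k}\in[1/4,3/4]$ be the mass that $F_{\mathbf k}$ gives to the half of $[0,1]$ containing $Y_{\mathbf k}$, and let $F^*_{\mathbf k}$ be $F_{\mathbf k}$ conditioned on that half. Both distribution functions are uniformly Lipschitz, and $g$ varies by $O(r_m)$ over the cells with positive weight. Since $r_m\to0$ and $b\to0$,
$$\widehat F_h^{J(\mathbf k,\mathbf l)}(y|X_{\mathbf k})=(1-\beta_{\mathbf k})F_{\mathbf k}(y)+\beta_{\mathbf k}F^*_{\mathbf k}(y)+o_P(1),\qquad\beta_{\mathbf k}=\frac{K_1q_{\mathbf k}}{K_0+K_1q_{\mathbf k}},$$
uniformly in $\mathbf k$, $\mathbf l$, $y$ and $h$.

As in the proof of Theorem 3.1, the average over $\mathbf l$ in $CV(h)$ may be replaced by an integral over $[0,1]$. The remaining summands depend only on the i.i.d. marks, and they are uniformly Lipschitz in $K_1/K_0\in[0,1]$. The law of large numbers therefore holds uniformly in $h$.

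Given $\omega_{\mathbf k}$ and $s_{\mathbf k}$, the response $Y_{\mathbf k}$ has distribution function $F^*_{\mathbf k}$. The expected summand is thus
$$\mathbb E\int_0^1F^*_{\mathbf k}(1-F^*_{\mathbf k})\,dy+\mathbb E\Big[(1-\beta_{\mathbf k})^2\int_0^1(F_{\mathbf k}-F^*_{\mathbf k})^2\,dy\Big].$$
On $\mathcal G_m$ we have $\beta_{\mathbf k}=0$, and this expression equals $\sigma^2$. On $\mathcal B_m$ we have $c_K/8\le\beta_{\mathbf k}\le1$. The last integral is bounded below by a positive constant, because the two Lipschitz functions differ by at least $1/4$ at $y=1/2$. The expression is then at most $\sigma^2-c$. □
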